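# Exact Error Exponents of Poisson Spike Train Matching with a Charging Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Objective:* An optogenetically stimulated neuron needs a minimum time between spikes, so it cannot copy an arbitrary target. This paper determines how well the best stimulation can match a Poisson target at low frequencies. *Methods:* Time is continuous and is measured in charging times, and the target rate is $\rho<1$. Large deviation bounds are combined with a moment problem and minimum-phase filtering. *Results:* One variational constant $\kappa(\rho)$ governs three limits. First, the widest band in which a periodic target of long period $T$ can be matched with zero distortion is asymptotically $\kappa/\log T$. Second, a water-filling formula gives the exact exponent $X$ of the least mean square error of stationary stimulators with look-ahead $L$. It holds as $X\to\infty$ for every kernel with a monotone magnitude response and a negligible high-frequency tail, provided that $L\ge X^{1+\epsilon}$. Third, the least error power below a small frequency $\Omega$ is $e^{-(1+o(1))\kappa/\Omega}$. With unlimited look-ahead, one stimulator comes arbitrarily close to this exponent at all small $\Omega$ simultaneously. *Conclusion:* For an ideal low-pass filter, the full exponent is reached at a look-ahead of asymptotically $\kappa/(2\pi\Omega^2)$ and not before. At low rates, $\kappa\sim4\rho\log(1/\rho)$. *Significance:* These are limits of the neuron model rather than of a particular stimulation rule, and their upper and lower bounds agree in the exponent.

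## I. Introduction

Optogenetics allows an external light source to decide when a neuron fires. Its value as an interface to the nervous system depends on which signals can be imposed in this way. A basic obstacle is that the membrane must be recharged after every spike, so closely spaced target spikes cannot all be produced on time.

Noel, Makrakis, and Eckford [1] formulated this as a sequence matching problem. They compared a memoryless target with a generated train after filtering both, following the metrics reviewed in [2]. Their analysis covers one rule, which fires each late spike as soon as possible, and it assumes a low target rate and a finite kernel. They left open the optimization over all feasible trains and the treatment of infinite kernels such as the Gaussian. Later work [3] considered a more detailed membrane model.

An optimal stimulator can move spikes that were not late, in order to cancel the filtered error of those that were. This is a form of noise shaping, which has been proposed for neural populations in [4]. For bounded bandlimited inputs, sigma-delta modulation attains exponential accuracy [5], [6]. A large deviation converse with a different exponent was given in [7], and overload under Gaussian inputs was studied in [8]. Click modulation [9] represents suitably bounded bandlimited signals exactly by pulse positions. Local moment matching suppresses the low-frequency spectrum of a point process [10], [11]. These results do not determine the cost of the arbitrarily large bursts of a Poisson target when the output has a minimum spacing.

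The stimulator may also know only a finite stretch of the future. Bode's integral [12] limits causal attenuation, and an extension to side information with preview appears in [13]. In our problem, this limitation acts together with the saturation of the neuron.

We make the following contributions, all for Poisson targets in continuous time whose rate is below the maximum firing rate:

1. We find the exponent of the probability that a periodic target cannot be matched *exactly* in a narrow band. This gives a sharp law for the widest exactly matched band (Theorem 1).
2. We find the exact tradeoff between the distortion exponent $X$ and the look-ahead $L$, uniformly over monotone low-pass responses with a negligible high-frequency tail, when $X$ is large and $L\ge X^{1+\epsilon}$ (Theorem 2).
3. We find the exponent of the smallest possible error spectrum at low frequencies. With unlimited look-ahead, a stimulator that does not know the kernel can approach it arbitrarily closely (Theorem 3).
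4. We evaluate the underlying constant at light and heavy load (Theorem 4), and we obtain explicit exponents for the ideal low-pass and Gaussian kernels.

Section II defines the model and the constant. Sections III, IV, and V prove the first three results. Section VI evaluates them, and Section VII concludes.

## II. System Model

### A. Spike Trains and Distortion

We use the continuous-time neuron of [1], with the charging time $t_{\min}$ as the unit of time. A spike train is identified with its counting measure. Our assumptions are as follows:

1. The target $u$ is a Poisson process with a fixed rate $\rho\in(0,1)$.
2. A generated train $v$ is *feasible* if its spikes are at least $1$ apart. Spikes may be moved, added, or skipped.
3. A *stimulator* is a feasible random train $v$ that is jointly stationary with $u$. It has *look-ahead* $L$ if, for every $t$, the pair consisting of $v$ up to time $t$ and $u$ up to time $t+L$ is independent of $u$ after time $t+L$.

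Write $\hat\psi(\nu)=\int\psi(t)e^{-i\nu t}dt$. The error $e=u-v$ has a spectral measure $S$, defined by $\mathbf E|\int\psi\,de|^2=\int|\hat\psi|^2dS$. For a kernel $h$ with response $H=|\hat h|^2$, the mean square error between the filtered trains is

$$D_H=\int H\,dS. \tag{1}$$

We let $D_H(L)$ be its infimum over stimulators with look-ahead $L$. We call $H$ *low-pass* if it is even and nonincreasing on $[0,\infty)$, with $H(0)=1$ and $0<\int H<\infty$. Its attenuation is $A=-\log H\in[0,\infty]$.

Constants $c,C>0$ may depend on $\rho$ and on fixed accuracy parameters, but never on $H$ or $L$. Testing against a modulated bump shows that any stationary signed measure $e$ satisfies

$$S([\nu-1,\nu+1])\le C\,\mathbf E\big\{|e|([0,1])^2\big\}\quad\text{for all }\nu. \tag{2}$$

For a stimulator, the right side is bounded by a constant. We will also use that $(\int H\,dS)^{1/2}$ obeys the triangle inequality for jointly stationary errors.

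### B. The Reliability Constant

Let $\mathcal B$ be the set of real integrable functions with spectrum in $[-1,1]$. Its members satisfy $\|\phi\|_\infty\le\|\phi\|_1$ and Bernstein's inequality $\|\phi'\|_p\le\|\phi\|_p$. Write $\phi_\pm$ for the positive and negative parts.

The large deviation cost of a target rate profile $f\ge0$ is

$$I(f)=\int\iota(f(t))\,dt,\qquad \iota(x)=x\log(x/\rho)-x+\rho .$$

Any firing rate $g$ with values in $[0,1]$ has $\int\phi g\le\int\phi_+$. We therefore define

$$\kappa=\kappa(\rho)=\inf\Big\{I(f):\ \int\phi f>\int\phi_+\ \text{ for some }\phi\in\mathcal B\Big\}. \tag{3}$$

This is the least cost of a profile that a bandlimited observer can distinguish from every achievable firing rate. The condition in (3) is the classical obstruction in the Markov moment problem [14].

We first show that cheaper profiles can be matched with room to spare. We use the Logvinenko–Sereda theorem [15]: if a set contains at least half of every interval of length $a$, then the integral of $|\phi|$ over it is at least $c(a)\|\phi\|_1$ for all $\phi\in\mathcal B$.

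**Lemma 1.** *We have $0<\kappa<\infty$. For every $\kappa'<\kappa$ there is $\mu>0$ such that*

$$\int\phi f\le\int(\phi_+-2\mu|\phi|)\quad\text{whenever }\phi\in\mathcal B\text{ and }I(f)\le\kappa'. \tag{4}$$

*Proof.* Taking $\phi\ge0$, and $f$ large on one interval and equal to $\rho$ elsewhere, shows that $\kappa<\infty$. Now let $I(f)\le\kappa+1$ and $\|\phi\|_1=1$. We have

$$\int\phi_+-\int\phi f=\int\big[\phi_+(1-f)_++\phi_-f\big]-B,\qquad B=\int\phi_+(f-1)_+ . \tag{5}$$

The set where $f\notin[\rho/2,(1+\rho)/2]$ has bounded measure. By the Logvinenko–Sereda theorem, the first integral on the right of (5) is at least some $c_1>0$. The condition in (3) thus forces $B>c_1$. Since $\iota(x)\ge c(x-1)_+$, it follows that $\kappa>0$.

Suppose that $I(f)\le\kappa'$. If $B\le c_1/2$, then (5) is at least $c_1/2$. Otherwise, set $f_s=f+s(f-1)_+\mathbf 1_{\phi>0}$. Because $x\iota'(2x)\le C\iota(x)$ for $x\ge1$, a small fixed $s>0$ gives $I(f_s)\le(1+Cs)\kappa'<\kappa$. Hence $\int\phi f+sB\le\int\phi_+$, and (5) is at least $sc_1/2$. ∎

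We always take $\mu\le\min\{\rho,1-\rho\}$.

## III. Exact Matching Within a Band

In this section, the target is a Poisson process on $[0,T)$, repeated periodically. We call it *$\Omega$-matchable* if some feasible $T$-periodic train has the same Fourier coefficients at all frequencies in $[-\Omega,\Omega]$. The distortion is then zero for every kernel with that bandwidth.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $\Omega_0,R_0>0$ such that, for $\Omega\le\Omega_0$ and $T\ge R_0/\Omega$,*

$$(1-\epsilon)\Big(1-\exp\big(-Te^{-(1+\epsilon)\kappa/\Omega}\big)\Big)\le\Pr\{u\text{ is not }\Omega\text{-matchable}\}\le Te^{-(1-\epsilon)\kappa/\Omega}.$$

*In particular, the supremum $\Omega^*$ of the matchable bandwidths satisfies $\Omega^*\log T\to\kappa$ in probability as $T\to\infty$.*

The last statement is a law of Erdős–Rényi type [16]: the worst local fluctuation determines the result. We first construct that fluctuation. We then match more typical targets with a firing rate and convert the rate into spikes.

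### A. Targets That Cannot Be Matched

Write $\phi_\omega(t)=\phi(\omega t)$. The unit intervals that start at the spikes of a feasible train are disjoint, so

$$\int\phi_\omega\,dv\le\omega^{-1}\int\phi_++\|\phi'\|_1 . \tag{6}$$

**Lemma 2.** *For every $\eta>0$ there are a Schwartz function $\phi\in\mathcal B$ and $c_0>0$ with the following property. For each sufficiently large fixed $R$ and all small $\omega$, there is an event $\mathcal A$, determined by $u$ on $W=[-R/\omega,R/\omega]$, such that $e^{-(1+\eta)\kappa/\omega}\le\Pr\{\mathcal A\}\le1/2$, and on $\mathcal A$,*

$$u(W)\le C_R/\omega,\qquad \omega\int_W\phi_\omega\,du\ge\int\phi_++c_0 . \tag{7}$$

*Proof.* Choose $f,\phi$ as in (3) with $I(f)\le(1+\eta/2)\kappa$. By truncation, we may assume that $f$ is bounded and equals $\rho$ outside a compact set. Let $J$ be a Schwartz function in $\mathcal B$ with $J(0)=1$. Replacing $\phi(t)$ by $\phi((1-s)t)J(st)$ for small $s$ makes it Schwartz and preserves the strict inequality.

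Put $3c_0=\int\phi f-\int\phi_+$, and let $\mathcal A$ be the event (7). By Chebyshev's inequality, its probability tends to $0$ under the true law and to $1$ under the Poisson law $Q$ with rate $f(\omega t)$. The relative entropy of $Q$ with respect to the true law is $I(f)/\omega$. The data processing inequality gives

$$-\log\Pr\{\mathcal A\}\le\frac{I(f)/\omega+\log2}{Q(\mathcal A)},$$

which completes the proof. ∎

Take $R$ so large that $\int_{|t|>R}|\phi|\le c_0/4$. By (6) and (7), every stimulator satisfies

$$\mathbf E\Big\{\int\phi_\omega\,de\ \Big|\ \mathcal A\Big\}\ge\frac{c_0}{2\omega}. \tag{8}$$

The transform $\hat\phi_\omega$ is supported in $[-\omega,\omega]$ and bounded by $C/\omega$. Therefore

$$S([-\omega,\omega])\ge c\Pr\{\mathcal A\}\ge c\,e^{-(1+\eta)\kappa/\omega}. \tag{9}$$

### B. Matching with a Firing Rate

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\mu,R_0>0$ such that the following holds for small $\Omega$ and $T\ge R_0/\Omega$. Except with probability $Te^{-(1-\eta)\kappa/\Omega}$, some $T$-periodic function $g$ with values in $[\mu,1-\mu]$ has the same Fourier coefficients as $u$ in $[-\Omega,\Omega]$.*

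*Proof.* Put $\omega=\Omega/(1-\eta/2)$ and $\kappa'=(1-\eta/2)\kappa$, and take $\mu$ from Lemma 1. Multiply all times by $\omega$, give each spike the mass $\omega$, and call the resulting measure $\tilde u$. The coefficient vectors of the permitted functions $g$ form a compact convex set. By separation, it suffices to show that

$$\int_{\rm period}\phi\,d\tilde u\le\int_{\rm period}(\phi_+-\mu|\phi|) \tag{10}$$

for every real trigonometric polynomial $\phi$ with period $T\omega$ and frequencies at most $1-\eta/2$.

*One test function.* Let $\tilde u_\infty$ be the rescaled Poisson process on the whole line, and fix a nonzero $\psi\in\mathcal B$. The cost of $f_\theta=\rho e^{\theta\psi}$ increases continuously from $0$ to $\infty$ for $\theta\ge0$, because $\psi\ne0$ almost everywhere. Choose $\theta$ with $I(f_\theta)=\kappa'$. By (4), the number $a_\psi=\int(\psi_+-2\mu|\psi|)$ is at least $\int\psi f_\theta$. The Chernoff bound gives

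$$\Pr\Big\{\int\psi\,d\tilde u_\infty>a_\psi\Big\}\le\exp\Big(-\frac1\omega\int(\theta\psi f_\theta-f_\theta+\rho)\Big)=e^{-\kappa'/\omega}. \tag{11}$$

*A compact family.* Choose a Schwartz function $J\ge0$ with integral $1$ and spectrum in $[-\eta/2,\eta/2]$, and let $w(t)=1/(1+t^2)$. Let $\Psi\subset\mathcal B$ consist of the functions $\phi(t)J(t-x)$, where $|x|\le1$ and $\phi$ is any bounded real function with frequencies at most $1-\eta/2$ and $\int|\phi|w\le1$.

Such a $\phi$ is reproduced by convolution with a fixed Schwartz function, so $|\phi(t)|+|\phi'(t)|\le C(1+t^2)$. The members of $\Psi$ and their derivatives therefore decay rapidly and uniformly. Hence $\Psi$ is totally bounded in the norm

$$\|\psi\|_*=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\psi|.$$

For $\gamma>0$, choose a finite $\gamma$-net in $\Psi$, and choose $R$ such that $\|\psi\mathbf 1_{|t|>R}\|_*\le\gamma$ throughout $\Psi$. Neither choice depends on $T$ or $\omega$.

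If $T\omega>2R$, then $\tilde u$ and $\tilde u_\infty$ have the same law on $[-R,R]$. The part of $\int\psi\,d\tilde u_\infty$ from outside this interval is independent of the part inside, and it is at least $-2\gamma$ with probability at least $1/2$. By (11), each member of the net satisfies

$$\int_{-R}^R\psi\,d\tilde u\le a_\psi+2\gamma$$

except with probability $2e^{-\kappa'/\omega}$.

Impose these inequalities around each point of a grid of at most $T\omega+1$ points with spacing at most $1$. Also require every unit interval to have $\tilde u$-mass at most $C_1$. For a large $C_1$ independent of $\gamma$, the total failure probability is at most

$$CT\omega e^{-\kappa'/\omega}\le Te^{-(1-\eta)\kappa/\Omega}.$$

*All test functions.* Outside the failure event, approximation by the net gives, for every $x$ and every polynomial $\phi$ in (10),

$$\int\phi(t)J(t-x)\,\tilde u(dt)\le\int(\phi_+-2\mu|\phi|)(t)J(t-x)\,dt+C_2\gamma\int|\phi(t)|w(t-x)\,dt .$$

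Here $C_2$ depends only on $C_1$. Integrating $x$ over one period and choosing $\gamma=\mu/(\pi C_2)$ proves (10). ∎

When $g$ exists, we select the one of least $L^2$ norm. This is a measurable function of the target.

### C. From a Firing Rate to Spikes

We next show that discrete spikes cost nothing further in a narrow band. The conclusion is in the spirit of click modulation [9], and the first step is the centroid placement of [10], [11]. We need a construction that also controls the spacing and the look-ahead.

**Lemma 4.** *For every $\mu\in(0,1/2]$ there is $\nu_\mu>0$ with the following property. Let $g:\mathbb R\to[\mu,1-\mu]$ be measurable, and let $\Phi$ be a primitive of $g$.*

*(a) A rule that commutes with time shifts maps $\Phi$ modulo $1$ to a feasible train $v$ such that $v-g$ has no spectrum in $[-\nu_\mu,\nu_\mu]$.*

*(b) For each fixed $\gamma\in(0,1)$ and all large $T$, another such rule produces a feasible train whose spikes up to time $t$ depend only on $\Phi$ modulo $1$ up to time $t+T$. For stationary input, the spectral measure of $v-g$ gives mass at most $Ce^{-T^\gamma}$ to $[-\nu_\mu,\nu_\mu]$.*

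*Proof.* By Ingham's theorem [17], there is a real function $G_1$ with spectrum in $[-1,1]$, with $\hat G_1=1$ on $[-1/2,1/2]$, and with $G_1(t)=O(e^{-|t|^\alpha})$ for every $\alpha<1$. Set $G(t)=G_1(t/w)/w$, where $w$ is a large constant depending on $\mu$. Bernstein's inequality gives $\|G^{(p)}\|_1\le Cw^{-p}$ for all $p$. In the iteration below, $C$ does not depend on $w$ or $p$.

Begin with spikes at $t_n=\int_n^{n+1}\Phi^{-1}(x)\,dx$. Their gaps lie in $[1+\mu,1/\mu]$. For this train, $v-g=s'$, where $|s|\le1$ and $s$ has mean zero on each cell $\Phi^{-1}([n,n+1])$. Hence $r=G*s$ satisfies $\|r\|_\infty\le C/w\le w^{-1/2}$.

We maintain a representation

$$v-g=(r+z-G*z)',\qquad \|r\|_\infty\le w^{-p/2}, \tag{12}$$

starting from $p=1$ and $z=s$. Suppose that the current gaps lie in $[1,2/\mu]$.

For $t\in[t_n,t_{n+1})$, let $\ell_k(t)$ be the Lagrange interpolation weights for the nodes $t_n,\dots,t_{n+p-1}$, with $\ell_k(t)=0$ for other $k$. The product formula for these weights and the interpolation remainder give

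$$|\ell_k(t)|\le C^p,\qquad \Big|\psi(t)-\sum_k\ell_k(t)\psi(t_k)\Big|\le C^p\sup_{|t'-t|\le Cp}|\psi^{(p)}(t')|. \tag{13}$$

Move spike $k$ by $d_k=\int r\ell_k$, so that $|d_k|\le C^pw^{-p/2}$. This adds $-b'$ to $v$, where $b$ is the sum of the oriented indicators of the intervals from $t_k$ to $t_k+d_k$. Thus the identity in (12) persists with

$$r_{\rm new}=G*(r-b),\qquad z_{\rm new}=z+r-b.$$

Applying (13) to translates of $G$, and then Taylor's theorem, gives

$$\Big\|G*\Big(r-\sum_kd_k\delta_{t_k}\Big)\Big\|_\infty\le C^pw^{-3p/2},\qquad \Big\|G*\Big(b-\sum_kd_k\delta_{t_k}\Big)\Big\|_\infty\le C^pw^{-p-1}.$$

For large $w$, each bound is at most $\frac13w^{-p'/2}$, where $p'=\lceil3p/2\rceil$. So (12) holds with $p'$ in place of $p$.

For large $w$, the total displacement of each spike over all iterations is at most $\mu/2$. The gaps therefore stay in $[1,2/\mu]$. The functions $z$ converge locally in $L^1$, with uniformly bounded integrals of $|z|$ over unit intervals. In the limit, $v-g=(z-G*z)'$. This proves (a) with $\nu_\mu=1/(4w)$.

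For (b), truncate $G$ to $|t|\le T^{(1+\gamma)/2}$, and stop when $p\ge T^\gamma$. The truncation changes $G$ in $L^1$ by at most $\exp(-T^{\gamma'})$ for some $\gamma'>\gamma$. The resulting error fits within the unused third of each bound. There are $O(\log T)$ iterations, each of range $O(T^{(1+\gamma)/2})$, so the total range is below $T$. The spectral bound follows from (12) and (2). ∎

When $g$ is jointly stationary with $u$, we choose $\Phi(0)$ independently and uniformly in $[0,1)$. For every $t$, the phase $\Phi(t)$ modulo $1$ is then uniform and independent of $(u,g)$. Both rules therefore give stimulators, and rule (b) adds at most $T$ to the look-ahead.

### D. Proof of Theorem 1

The function $g$ of Lemma 3 has an integer integral over one period. Lemma 4(a) therefore converts it into a periodic train, which proves the upper bound.

For the lower bound, apply Lemma 2 with $\omega=\Omega$ and $\eta=\epsilon/2$. Place $\lfloor T\Omega/(2R)\rfloor$ disjoint copies of $W$ in one period. For small $\Omega$, the probability that $\mathcal A$ occurs in at least one of them is at least $1-\exp(-Te^{-(1+\epsilon)\kappa/\Omega})$.

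Condition on which window is the first where it occurs, and center $\phi_\Omega$ there. Outside this window and its periodic copies, the conditional mean rate of $u$ is at most $2\rho$. For large $R$, Markov's inequality bounds the contribution of that region to $\int|\phi_\Omega|\,du$ by $c_0/(4\Omega)$, with conditional probability at least $1-\epsilon$. By (7), the other periodic copies contribute at most $c_0/(4\Omega)$ once $R_0$ is large.

Equations (6) and (7) now give $\int\phi_\Omega\,d(u-v)>0$ for every feasible $v$. An exact match would make this integral zero. The statement about $\Omega^*$ follows by taking $\Omega=(1\pm2\epsilon)\kappa/\log T$ with $\epsilon$ small. ∎

## IV. Filter-Based Distortion with Finite Look-Ahead

In this section, we return to the stationary target and find the look-ahead needed for a distortion of $e^{-X}$.

### A. The Water-Filling Law

Fill the attenuation curve of the kernel up to a level $M$, and define

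$$a_M(\nu)=(M-A(\nu))_+,\qquad \tau(M,\omega)=\frac1{2\pi}\int\frac{a_M(\nu)}{(\nu-\omega)^2}\,d\nu .$$

Outside the support of $a_M$, the quantity $\tau(M,\omega)$ is the group delay of the minimum-phase filter with power gain $e^{-a_M}$. Set

$$\boxed{\ \Lambda_H(X)=\sup_{\omega>0}\ \tau\Big(X-\frac\kappa\omega,\ \omega\Big).\ } \tag{14}$$

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $X_0$ and $C$ such that the following hold for all $X\ge X_0$, all low-pass responses $H$, and all finite $L\ge0$.*

*(a) If $L\ge\max\{\Lambda_H(X),X^{1+\epsilon}\}$, then $D_H(L)\le e^{-(1-\epsilon)X}+C\int_1^\infty H$.*

*(b) If $\Lambda_H(X)>\max\{L,X^{1+\epsilon}\}$, then $D_H(L)\ge e^{-(1+\epsilon)X}$.*

Let $X_H(L)=\sup\{X:\Lambda_H(X)\le L\}$. Consider any family of pairs $(H,L)$ for which $X_H(L)\to\infty$, $\int_1^\infty H\le e^{-X_H(L)}$, and $L\ge X_H(L)^{1+\alpha}$ with a fixed $\alpha>0$. Applying the theorem just below and just above $X_H(L)$ gives

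$$-\log D_H(L)\sim X_H(L). \tag{15}$$

Formula (14) has a simple interpretation. A burst that cannot be matched up to frequency $\omega$ has probability about $e^{-\kappa/\omega}$. The remaining exponent $X-\kappa/\omega$ must come from attenuating its error. That attenuation creates a delay, which the look-ahead must cover.

Let $b(M)$ be the half-width of the interval $\{A<M\}$. We have $\tau(M,\omega)=\infty$ for $\omega<b(M)$. For $\omega\ge b(M)$, integration over the level sets of $a_M$ gives

$$\tau(M,\omega)=\frac1\pi\int_0^M\frac{b(s)}{\omega^2-b(s)^2}\,ds . \tag{16}$$

In particular, $\tau$ is nonincreasing in $\omega$.

The frequencies $\omega$ used below have order $1/X$. We call a quantity *negligible* if it is $O(\omega^k)$ for every $k$, uniformly in $H$ and $L$.

### B. Lower Bound on the Distortion

We prove Theorem 2(b). Put $\eta=\epsilon/6$, and suppose that a stimulator with look-ahead $L$ has distortion $D<e^{-(1+\epsilon)X}$.

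Choose $\omega_0$ and $M=X-\kappa/\omega_0>0$ with $\tau(M,\omega_0)>\max\{L,X^{1+\epsilon}\}$. If $\omega_0>\kappa/(\eta X)$, lower it to that value and keep $M$ fixed. We then have

$$\omega_0\asymp1/X,\qquad M+\kappa/\omega_0\le(1+\eta)X,\qquad \tau:=\tau(M,\omega_0)>\max\{L,X^{1+\epsilon}\}.$$

Apply Lemma 2 at $\omega=(1-\eta)\omega_0$. Since $(1+\eta)M-\log\Pr\{\mathcal A\}\le(1+5\eta)X$,

$$D/\Pr\{\mathcal A\}\le e^{-(1+\eta)M-\eta X}. \tag{17}$$

If $b(M)>\omega$, then (9) gives $D\ge ce^{-M}\Pr\{\mathcal A\}$, which contradicts (17). We may thus assume that $b(M)\le(1-\eta)\omega_0$. In particular, $\tau$ is finite.

Consider the mean response to a burst,

$$m=\mathbf E\{e\mid\mathcal A\}-\mathbf E\{e\}.$$

By the look-ahead condition, $m$ is supported in $[-L',\infty)$, where $L'=\tau+R/\omega=(1+o(1))\tau$. Its total variation is at most $CX$ on $W$ and at most $C$ on each unit interval outside $W$. The squared mean rate of $e$ is at most $S(\{0\})\le D$, so (8) gives

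$$\int\phi_\omega\,dm\ge cX. \tag{18}$$

On the other hand, the Cauchy–Schwarz inequality gives, for every Schwartz function $\psi$,

$$\Big|\int\psi\,dm\Big|^2\le\frac1{\Pr\{\mathcal A\}}\int|\hat\psi|^2dS. \tag{19}$$

Let $J\in\mathcal B$ be Schwartz with $J(0)=1$, put $\zeta=X^{-3}$, and define

$$F(z)=\int e^{-izt}J(\zeta t)\,m(dt),\qquad \operatorname{Im}z\le0.$$

On the real axis, $|F|\le X^C$. Combining this with (17), (19), and the monotonicity of $H$ yields

$$\log|F(\nu)|\le C\log X-\tfrac12(1+\eta)\,a_M(|\nu|+\zeta).$$

The function $e^{-izL'}F(z)$ is bounded and analytic in the lower half-plane. The Poisson inequality for its log-modulus gives

$$\log|F(\nu-iy)|\le yL'+C\log X-\frac{(1+\eta)y}{2\pi}\int\frac{a_M(|s|+\zeta)}{(s-\nu)^2+y^2}\,ds. \tag{20}$$

Take $y=C_3(\log X)/\tau$ for a large constant $C_3$, so that $y=o(\omega)$. The integral in (20) is a convolution of two even functions that are nonincreasing on $[0,\infty)$. For $|\nu|\le\omega$, it is therefore at least its value at $\omega_0$.

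That value is $(1-o(1))2\pi\tau$. Indeed, the support of $a_M$ is at distance at least $\eta\omega_0$ from $\omega_0$, and the shift by $\zeta$ changes the integral by $O(\zeta M/\omega^2)=O(1)$. Hence $|F(\nu-iy)|\le X^{C-C_3\eta/2}$ for $|\nu|\le\omega$. For large $C_3$, Parseval's identity gives

$$\int\phi_\omega(t)e^{-yt}J(\zeta t)\,m(dt)=o(1). \tag{21}$$

For $|t|\le X^{1+\epsilon/2}$, the factor $e^{-yt}J(\zeta t)$ is $1+o(1)$. On the rest of the support of $m$, it is at most $X^{C_3+1}$, while the integral of $|\phi_\omega|$ against $|m|$ there is negligible. The integrals in (18) and (21) thus differ by $o(X)$, which is a contradiction. ∎

### C. A Filter with Limited Look-Ahead

Fix a small $\eta>0$ and a smooth even function $\Pi$ with values in $[0,1]$. Let it equal $1$ on $[-1-\eta,1+\eta]$ and vanish outside $[-1-2\eta,1+2\eta]$. Define $P_\omega$ by $\hat P_\omega(\nu)=\Pi(\nu/\omega)$.

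The filter $P_\omega$ needs infinite look-ahead. We now modify it negligibly so that it needs only a finite one, while keeping the prescribed attenuation.

**Lemma 5.** *Let $\omega\asymp1/X$, $0<M\le X$, and $L\ge\max\{\tau(M,\omega),X^{1+\epsilon}\}$. For large $X$, there is a real integrable $K$ supported in $[-L/(1+\eta),\infty)$ such that*

$$|1-\hat K|^2\le4e^{-a_M},$$

*and $\|K-P_\omega\|_1+\|(K-P_\omega)'\|_1$ is negligible.*

*Proof.* Since $\tau(M,\omega)$ is finite, $b(M)\le\omega$. Let $\zeta=X^{-3}$. Convolve $a_M((|\nu|-\zeta)_+)$ with a fixed smooth even probability density scaled to $[-\zeta,\zeta]$. The result $a$ satisfies $a\ge a_M$ and $\int(a-a_M)\le2\zeta M$, and it is supported in $|\nu|\le\omega+2\zeta$.

Let $\check a$ be its inverse transform, and let $n$ be the convolution exponential of $-\check a\,\mathbf 1_{t>0}$. This is a finite real measure on $[0,\infty)$. Its transform $N$ satisfies

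$$|N|=e^{-a/2},\qquad |N'|\le\int|t\,\check a(t)|\,dt\le X^C.$$

Outside the support of $a$,

$$\frac1{N(\nu)}=e^{i\vartheta(\nu)},\qquad \vartheta(\nu)=\frac1{2\pi}\int\frac{a(s)}{s-\nu}\,ds.$$

For $|\nu|\ge(1+\eta)\omega$, formula (16) and differentiation under the integral give

$$0\le\vartheta'(\nu)\le\frac L{(1+\eta)^2}+C,\qquad |\vartheta^{(k+1)}(\nu)|\le C_kL|\nu|^{-k}. \tag{22}$$

Define $q$ by $\hat q=(1-\hat P_\omega)/N$. Then $|\hat q|\le1$, and $q$ is $\delta_0$ plus an $L^2$ function. Put $L_1=L/(1+\eta)$. For $t\le-L_1+1$, the phase in

$$q(t)=\frac1{2\pi}\int(1-\hat P_\omega(\nu))\,e^{i(\nu t+\vartheta(\nu))}d\nu$$

has derivative of magnitude at least $c|t|$. Insert a smooth high-frequency cutoff, integrate by parts repeatedly using (22), and remove the cutoff. For these $t$, this gives

$$|q(t)|+|q'(t)|\le C_k(\omega|t|)^{-k}\quad\text{for all }k\ge3.$$

Let $q_0$ be $q$ times a smooth cutoff that equals $1$ to the left of $-L_1$ and $0$ to the right of $-L_1+1$. Since $\omega L_1\ge cX^\epsilon$, the $L^2$ norms of $(1+|t|)q_0$ and $(1+|t|)q_0'$ are negligible.

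Set $K=P_\omega+n*q_0$. Then $\delta_0-K=n*(q-q_0)$ is supported in $[-L_1,\infty)$, and $|1-\hat K|\le2|N|$. Finally, apply $\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)$ to $n*q_0$ and $n*q_0'$. The bounds on $N$ and $N'$ show that both $L^1$ norms are negligible. ∎

### D. Matching in Overlapping Windows

Let $T$ have order $\omega^{-1-\alpha}$ for a fixed $\alpha>0$. Cover the line with windows of length $T$ and spacing $T/2$, using an independent uniform offset. Let $\chi_i$ be a nonnegative smooth partition of unity subordinate to the windows, obtained by scaling a fixed one.

Call window $i$ *good at $\omega$* if it contains at most $T$ spikes and its periodized target has a matching rate $g_i$, as in Lemma 3, at bandwidth $(1+3\eta)\omega$. Lemma 3 and the Poisson tail bound give

$$\Pr\{\text{a window is not good at }\omega\}\le2Te^{-(1-4\eta)\kappa/\omega}. \tag{23}$$

Write $e_i=\chi_i(u-g_i)$. We claim that

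$$\sup_t\sum_{i\text{ good}}|P_\omega*e_i(t)|\ \text{ is negligible.} \tag{24}$$

To see this, center the window at zero. Then

$$\hat e_i(\nu)=\sum_lc_l\,\hat\chi_i(\nu-2\pi l/T),$$

where $|c_l|\le2$, and $c_l=0$ for $|2\pi l/T|\le(1+3\eta)\omega$. The function $\hat\chi_i$ decays rapidly on the scale $1/T$. Hence $\hat e_i$ and its first two derivatives are negligible on the support of $\hat P_\omega$. It follows that $|P_\omega*e_i(t)|$ is at most a negligible multiple of $1/(1+t^2)$. Summing over the windows proves (24).

### E. Upper Bound on the Distortion

We prove Theorem 2(a). Choose $\eta=1/k\le\epsilon/8$ with $k$ an integer, and put $T=X^{1+\epsilon/2}$. For $1\le j\le k$, let

$$\omega_j=\frac\kappa{j\eta X},\qquad M_j=(1-j\eta)X.$$

By (14), $\tau(M_j,\omega_j)\le L$. For $j<k$, let $K_j$ be the corresponding filter of Lemma 5, and set $K_k=0$.

The *level* of a window is the least $j<k$ for which it is good at $\omega_j$, and $g_i$ is its matching rate at that level. If there is no such $j$, the level is $k$ and $g_i=\rho$. Let $e^{(j)}$ be the sum of $e_i=\chi_i(u-g_i)$ over the windows of level $j$. Define

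$$g=\sum_i\chi_ig_i+\sum_{j<k}K_j*e^{(j)}.$$

The first sum takes values in $[\mu,1-\mu]$. For $j<k$, the measure $e^{(j)}$ has variation at most $CT$ on every unit interval. By (24) and Lemma 5, the second sum is therefore uniformly negligible. Thus $g$ always lies in $[\mu/2,1-\mu/2]$.

Convert $g$ into a train $v$ by Lemma 4(b), with $\gamma$ chosen so that $T^\gamma\ge X$. The total look-ahead is at most $L/(1+\eta)+2T\le L$. The error is

$$u-v=(g-v)+\sum_{j=1}^k(\delta_0-K_j)*e^{(j)}. \tag{25}$$

For $|\nu|>\omega_1$, we have $H(\nu)\le e^{-M_1}$, because $b(M_1)\le\omega_1$. By (2) and monotonicity, these frequencies contribute at most $Ce^{-(1-\eta)X}+C\int_1^\infty H$ to the distortion.

On $|\nu|\le\omega_1$, we bound the terms of (25) separately. The first contributes at most $Ce^{-X}$. For term $j$, Lemma 5 gives $H|1-\hat K_j|^2\le4e^{-M_j}$, which is also true for $j=k$.

The variation of $e^{(j)}$ on $[0,1]$ is at most $u([0,1])+1$. It vanishes unless a window meeting $[0,1]$ has level $j$, and for $j>1$ such a window is not good at $\omega_{j-1}$. By (2), (23), and Hölder's inequality, the spectral mass of $e^{(j)}$ in $[-1,1]$ is at most

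$$X^Ce^{-(1-5\eta)(j-1)\eta X}.$$

Each term thus contributes at most $X^Ce^{-(1-6\eta)X}$. The number of terms is fixed, so the triangle inequality completes the proof. ∎

## V. Filter-Based Distortion with a Known Target

The stimulator in Section IV is designed for a given kernel. In this section, the entire target is known in advance, as in [1], and we show that one stimulator serves all kernels at once.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\Omega_0>0$ and a stimulator with spectral measure $S^*$ such that, for all $0<\Omega\le\Omega_0$,*

$$S^*([-\Omega,\Omega])\le e^{-(1-\epsilon)\kappa/\Omega},$$

*while every stimulator satisfies $S([-\Omega,\Omega])\ge e^{-(1+\epsilon)\kappa/\Omega}$.*

*Proof.* The lower bound follows from (9). For the construction, put $\eta=\epsilon/8$ and choose a large integer $k_0$.

*One scale.* For $k\ge k_0$, use the windows of Section IV-D with $\omega=1/k$ and $T=k^2$. Set $g_i=\rho$ in the windows that are not good. Define

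$$f_k=\sum_i\chi_ig_i+P_\omega*\sum_ie_i,\qquad V_k=\sum_{i\text{ not good}}|P_\omega*e_i|.$$

Then $u-f_k$ has no spectrum in $|\nu|<(1+\eta)/k$. By (24), the distance from $f_k(t)$ to $[\mu/2,1-\mu/2]$ is at most $V_k(t)$.

Write a star for the supremum of a function over $[0,1]$. The norms $\|P_\omega\|_*$ are bounded, so (23) and Hölder's inequality give

$$\mathbf E\{V_k^*\}\le k^Ce^{-(1-5\eta)\kappa k}.$$

*Marking the failures.* Let $U_k$ be the union of the open intervals with center $t$ and radius $k^5V_k(t)$, over all $t$ with $V_k(t)>k^{-2}$. Let $\beta_{k+1}$ be the convolution of $\mathbf 1_{U_k}$ with the Fejér probability kernel of bandwidth $k^{-3}$.

This kernel has mass at most $Ck^3/r$ outside $[-r,r]$. Hence

$$0\le\beta_{k+1}\le1,\qquad (1-\beta_{k+1})V_k\le Ck^{-2}. \tag{26}$$

A union bound over unit intervals gives $\Pr\{0\in U_k\}\le Ck^5\,\mathbf E\{V_k^*\}$. Consequently,

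$$\mathbf E\{\beta_{k+1}^*\}\le k^Ce^{-(1-5\eta)\kappa k}. \tag{27}$$

*Combining the scales.* Set $\beta_{k_0}=1$, and define

$$w_k=\beta_k\prod_{l>k}(1-\beta_l),\qquad g=\sum_{k\ge k_0}w_kf_k.$$

By (27), the products converge locally uniformly almost surely, and the weights telescope to $\sum_kw_k=1$. By (26), $g$ takes values in $[\mu/4,1-\mu/4]$ once $k_0$ is large.

The bandwidth of $w_k$ is at most $\sum_{l\ge k-1}l^{-3}<\eta/k$. Thus the $k$th term of

$$u-g=\sum_kw_k(u-f_k)$$

has no spectrum in $[-1/k,1/k]$. Its variation on $[0,1]$ is at most

$$\beta_k^*\Big(u([0,1])+\int_0^1|f_k|\Big),$$

and each moment of the second factor is bounded uniformly in $k$. By (2), (27), and Hölder's inequality, the spectral mass of this term in $[-1,1]$ is at most $Ce^{-(1-7\eta)\kappa k}$.

Only the terms with $k>1/\Omega$ contribute to $[-\Omega,\Omega]$. The triangle inequality bounds their combined mass by $Ce^{-(1-7\eta)\kappa/\Omega}$. Finally, Lemma 4(a) converts $g$ into a feasible train without changing the error at low frequencies. ∎

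For a low-pass response, put

$$X_H(\infty)=\inf_{\omega>0}\big[\kappa/\omega+A(\omega)\big]. \tag{28}$$

Suppose that $X=X_H(\infty)$ is large. Every stimulator has $D_H\ge H(\omega)S([-\omega,\omega])$. Choosing $\omega$ as the smaller of $\Omega_0$ and a near-minimizer in (28) gives $D_H\ge e^{-(1+2\epsilon)X}$.

For the stimulator of Theorem 3, each band $1/(k+1)<|\nu|\le1/k$ with $k\le X/\kappa$ contributes at most $Ce^{-(1-\epsilon)X}$. So does the remaining central band. Hence

$$D_H\le e^{-(1-2\epsilon)X}+C\int_1^\infty H$$

for all such responses simultaneously.

## VI. Evaluation of the Results

In this section, we evaluate $\kappa$ at both ends of the load range and apply (15) to two kernels. All results are analytical.

### A. Light and Heavy Load

Let

$$\Gamma=\sup\Big\{\int\phi^2:\ \phi\in\mathcal B,\ \phi\ge0,\ \int\phi=1\Big\}.$$

This extremal problem was studied by Garsia, Rodemich, and Rumsey [18], who computed $2\pi\Gamma\approx0.68698$.

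**Theorem 4.** *As $\rho\to0$, $\kappa(\rho)\sim4\rho\log(1/\rho)$. As $\rho\to1$, $\kappa(\rho)\sim(1-\rho)^2/(2\Gamma)$.*

Numerically, $1/(2\Gamma)\approx4.57$. In the proof, constants do not depend on $\rho$.

*Proof for light load.* Put $\lambda=\log(1/\rho)$ and $a=\rho/\lambda$, and fix a small $\eta>0$. With $\operatorname{sinc}x=(\sin x)/x$, consider the window of Dolph–Chebyshev type

$$\psi(t)=\frac{\cosh^2\big(\tfrac{1-\eta}2\sqrt{r^2-t^2}\big)}{\cosh^2\big(\tfrac{1-\eta}2r\big)}\operatorname{sinc}^4(\eta t/4).$$

It has exponential type at most $1$, with $0\le\psi\le1$ and $\psi(0)=1$. The function $\phi=(a^2-t^2)\psi$ belongs to $\mathcal B$.

Let $f=2$ for $|t|\le a$, $f=0$ for $a<|t|\le r$, and $f=\rho$ elsewhere. Then

$$\int\phi f-\int\phi_+\ge ca^3-C_\eta\rho e^{-(1-\eta)r}.$$

This is positive for some $r=(2+o(1))\lambda/(1-\eta)$. Since $I(f)\le2r\rho+C\rho$, we obtain $\kappa\le(4+o(1))\rho\lambda$.

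For the reverse inequality, we use the sharp Remez inequality of [19]. It states that a polynomial of degree $n$, with modulus at most $1$ on the unit circle outside a set of arc length $s$, has modulus at most $T_n(\sec(s/4))$ on the whole circle. Here $T_n$ is the Chebyshev polynomial.

For $\phi\in\mathcal B$, let $\ell$ be the measure of $\{|\phi|>1\}$. The $2\pi n$-periodization of $\phi$ is a trigonometric polynomial of degree at most $n$, and its difference from $\phi$ tends to zero uniformly on $[-\pi n,\pi n]$. Therefore

$$\|\phi\|_\infty\le2\lim_{n\to\infty}T_{2n}\Big(\sec\frac\ell{4n}\Big)=2\cosh(\ell/2). \tag{29}$$

Now let $f,\phi$ satisfy the condition in (3), with $I(f)\le5\rho\lambda$, and normalize $\max\phi=1$. Since $\iota(x)\ge c\lambda x$ for $x\ge1/2$, we have $\int_{f\ge1/2}f\le C\rho$. Identity (5) then gives

$$\int\phi_+\le C\rho,\qquad \int\phi_-f\le C\rho.$$

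Bernstein's inequality $\|\phi''\|_\infty\le\|\phi\|_\infty$, applied near the maximum, gives $\int\phi_+\ge c\|\phi\|_\infty^{-1/2}$. Thus $\|\phi\|_\infty\ge c\rho^{-2}$. By (29), the set $\{\phi<-1\}$ has measure at least $4\lambda-C$.

The part of this set where $f>\eta\rho$ has measure at most $C/\eta$. Hence

$$I(f)\ge\rho(1-\eta+\eta\log\eta)(4\lambda-C/\eta).$$

Letting $\rho\to0$ and then $\eta\to0$ proves the first assertion.

*Proof for heavy load.* Put $s=1-\rho$. For $\phi$ as in the definition of $\Gamma$, the profile $f=\rho+(1+\eta)s\phi/\int\phi^2$ satisfies the condition in (3). Since $I(f)\le\int(f-\rho)^2/(2\rho)$, this proves the upper bound.

Conversely, let $f,\phi$ satisfy that condition with $I(f)=O(s^2)$ and $\|\phi\|_1=1$. The inequality $\iota(x)\ge yx-\rho(e^y-1)$ gives, for $\theta>0$,

$$I(f)\ge\theta\Big(s\int\phi_++\rho\int\phi_-\Big)-\frac{\theta^2e^\theta}2\int\phi^2. \tag{30}$$

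Take $\theta=s/\Gamma$. Then (30) forces $\int\phi_-=O(s)$. Averaging over intervals of length $a\in(0,1)$ shows that

$$\|\phi_-\|_*\le\frac Ca\int\phi_-+Ca,$$

so $\|\phi_-\|_*\to0$. We can therefore make $\phi$ nonnegative by adding translates of the Fejér kernel with total mass $o(1)$. It follows that $\int\phi^2\le\Gamma+o(1)$, and (30) gives $I(f)\ge(1-o(1))s^2/(2\Gamma)$. ∎

In physical units, with target rate $\lambda_{\rm T}$, the light-load constant is

$$\kappa/t_{\min}\sim4\lambda_{\rm T}\log\frac1{\lambda_{\rm T}t_{\min}}.$$

Thus faster charging improves the exponent only logarithmically in this regime. The profile that attains it asymptotically is a short burst inside a long silence, and the silence accounts for almost all of its cost.

### B. Ideal Low-Pass Kernel

Let $H=\mathbf 1_{[-\Omega,\Omega]}$. By (14) and (16),

$$X_H(L)=\min_{\omega\ge\Omega}\Big[\frac\kappa\omega+\frac{\pi L(\omega^2-\Omega^2)}\Omega\Big].$$

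The unconstrained minimizer satisfies $\omega^3=\kappa\Omega/(2\pi L)$. As $\Omega\to0$ with $L\ge\Omega^{-1/2-\alpha}$ for a fixed $\alpha>0$, the conditions of (15) hold, and

$$-\log D_H(L)\sim\frac\kappa\Omega\cdot\frac{3x^{1/3}-x}2,\qquad x=\min\Big\{1,\frac{2\pi\Omega^2L}\kappa\Big\}. \tag{31}$$

The exponent increases strictly up to the critical look-ahead $\kappa/(2\pi\Omega^2)$ and is constant beyond it. One eighth of that look-ahead already gives $11/16$ of the full exponent.

### C. Gaussian Kernel

A Gaussian kernel with standard deviation $\sigma$ has $H(\nu)=e^{-\sigma^2\nu^2}$. With $b=\sqrt M/\sigma<\omega$, formula (16) becomes

$$\tau(M,\omega)=\frac{2\sigma^2}\pi\Big(\omega\operatorname{artanh}\frac b\omega-b\Big).$$

Together with (14) and (15), this determines the exponent as $\sigma\to\infty$ for all $L\ge\sigma^{2/5+\alpha}$, where $\alpha>0$ is fixed.

If $L=o(\sigma^{4/3})$, then $b/\omega\to0$ uniformly in (14), and $\tau\sim2M^{3/2}/(3\pi\sigma\omega^2)$. The supremum of this expression is attained at $\kappa/\omega=4X/7$. If instead $L/\sigma^{4/3}\to\infty$, scaling shows that $X_H(L)\sim X_H(\infty)$. Therefore

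$$-\log D_H(L)\sim\begin{cases}7\Big(\dfrac{\pi\kappa^2\sigma L}{32\sqrt3}\Big)^{2/7},&\sigma^{2/5+\alpha}\le L=o(\sigma^{4/3}),\\[3mm] 3\Big(\dfrac{\kappa\sigma}2\Big)^{2/3},&L/\sigma^{4/3}\to\infty.\end{cases} \tag{32}$$

## VII. Conclusions

We determined exact error exponents for optimal spike train matching in the continuous-time model of [1], for Poisson targets below the maximum firing rate. The constant $\kappa$ sets both the bandwidth of exact matching and the smallest error spectrum. Through (14), it also sets the look-ahead needed for a given distortion exponent under a monotone low-pass response with a negligible high-frequency tail.

Several questions remain. We did not obtain the exact exponent when the look-ahead is $X^{1+o(1)}$ or shorter, which includes causal stimulation. Our constructions adjust spike times continuously, so a fixed slot length may impose an additional limit. At intermediate loads, $\kappa$ is given by the variational formula (3) rather than in closed form. It would also be useful to extend the analysis to the membrane dynamics considered in [3].
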